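# Data Fusion for Nonignorable Missing Data When Both Domains Are Biased

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Ghassami and Shpitser identify the mean of an outcome that is missing not at random by adding a second dataset that records an auxiliary variable. When missingness depends on the outcome, their theorem rests on three conditional independences: the auxiliary data are missing at random, the two domains share the conditional law of the auxiliary variable, and that variable does not affect missingness in the primary domain. We show that the mean can be identified when all three fail together. We allow the auxiliary sample an unknown bias of any finite rank, and the auxiliary variable an unknown homogeneous effect on the odds of missingness.

On general sample spaces this uses a stronger completeness condition, which we verify for explicit regression models and for a residual set of outcome laws. For categorical data with rank-one bias we find the threshold. With $K$ covariate values, $L$ auxiliary values and $k$ outcome values, the mean is identified at almost every law if $K(L-k)>2(L-1)$, and at almost no law if $K(L-k)<2(L-1)$. Above the threshold we give an efficient inverse probability weighted estimator.

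## 1 Introduction

When an outcome influences whether it is recorded, the data are missing not at random (MNAR), and the outcome mean cannot be recovered without further information. Heckman (1979) supplied that information through a parametric model. A nonparametric alternative is a *shadow variable*, which predicts the outcome but is excluded from the missingness mechanism (D'Haultfœuille, 2010; Miao et al., 2024).

Wang, Ghassami and Shpitser (2023), henceforth WGS, treat an auxiliary variable $M$ that goes missing together with the outcome $Y$. They recover its distribution from a second domain in which it is missing at random (MAR). Their Model 1 lets missingness depend on $M$ but not $Y$, and their Model 2 on $Y$ but not $M$. In their application, $Y$ is COVID-19 hospitalization in 2020, $M$ is race, and the second domain consists of cases from 2023. In such data, race and hospitalization may both affect recording. The racial composition of cases may also have changed, and race may be MNAR in the later records too.

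The closest refinements of the shadow variable method weaken its completeness condition. Li, Miao and Tchetgen Tchetgen (2023) characterize when the mean is identified without it. Chen, Simchi-Levi and Xiong (2026) give sharp bounds, with a sensitivity analysis for the exclusion restriction. For point identification, both keep that restriction and an unbiased measurement of the shadow variable's law. The data integration model of Lee, Morikawa and Kim (2026) also keeps the exclusion restriction.

Hirano et al. (2001) let missingness depend additively on two variables, but need both margins without bias. Nonignorable nonresponse in the sample that supplies a margin has been handled by sensitivity analysis (Schifeling et al., 2015). General data fusion theory assumes that some conditional laws agree across sources (Graham, Carone and Rotnitzky, 2024), possibly with additional sources that differ parametrically (Li, Gilbert, Duan and Luedtke, 2023).

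We obtain point identification with neither an exclusion restriction nor an unbiased auxiliary sample, and we know of no earlier result that does so in this setting. Continuing the numbering of WGS, we study two models.

* **Model 3** relaxes all three conditional independences of Model 2 at once (Theorem 1). For categorical data and rank-one bias, Theorem 3 determines how many levels this takes.
* **Model 4** keeps the auxiliary sample unbiased, and allows interactions of any finite rank between $M$ and the remaining variables in the missingness mechanism (Theorem 2).

Several ideas come from elsewhere. Using variation across covariate strata in place of an exclusion restriction is familiar for instrumental variables (Small, 2012). Homogeneous odds ratios are used for callback data by Miao et al. (2021). Andrews (2017) studies the genericity of ordinary completeness. Generic identification by algebraic methods appears in Sontag (2002) and Allman, Matias and Rhodes (2009).

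Section 2 gives the setup, Section 3 the identification results and Section 4 the estimator. Section 5 discusses limitations, and the Appendix contains the proofs.

## 2 Preliminaries

**Problem setup.** The domain indicator $G$, the covariates $X$ and the response indicator $R$ are always observed. In the primary domain ($G=1$), the pair $(M,Y)$ is observed exactly when $R=1$. In the auxiliary domain ($G=2$), $M$ is observed when $R=1$, and $Y$ is never observed. Our $M,Y$ are the underlying variables, which WGS write as $M^{(1)},Y^{(1)}$. Sample spaces are standard Borel. We write $P_X$ for the law of $X$ given $G=1$, and call a value of $X$ a *stratum*.

**Estimand.** The target is $\beta=\mathbb E[Y\mid G=1]$, assumed finite.

**Observed and unknown functions.** With densities taken relative to σ-finite measures $\mu$ for $M$ and $\nu$ for $Y$, the data determine

$$f(m\mid x)=p(m,R=1\mid x,G=1),\qquad q(m\mid x)=p(m\mid x,R=1,G=2),$$

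$$\kappa(y\mid x,m)=p(y\mid x,m,R=1,G=1).$$

Put $Th(x,m)=\int h(x,m,y)\kappa(y\mid x,m)\,d\nu(y)$. The unknowns are the inverse propensity and the bias of the auxiliary sample,

$$w(x,m,y)=\frac1{p(R=1\mid x,m,y,G=1)},\qquad t(x,m)=\frac{p(m\mid x,G=1)}{q(m\mid x)}.$$

Since $p(m,y\mid x,G=1)=f\kappa w$, we have $\beta=\mathbb E[RwY\mid G=1]$ and

$$f\,Tw=t\,q,\qquad \int t(x,m)\,q(m\mid x)\,d\mu(m)=1. \tag{1}$$

Conversely, every solution $w>1$, $t>0$ of (1) is compatible with the data: give the primary nonrespondents the density $f\kappa(w-1)$ and leave everything else unchanged.

**The earlier assumptions.** Theorem 2 of WGS assumes

$$M\perp R\mid X,G=2,\qquad M\perp G\mid X,\qquad M\perp R\mid X,Y,G=1. \tag{2}$$

The first two statements give $t=1$, and the third gives $w=w(x,y)$. Completeness of $\kappa$ then makes the solution of (1) unique.

## 3 Identification

We first state the conditions common to both models, then treat each model, and finally turn to categorical data.

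### 3.1 Data Fusion Assumptions

**Assumption 1 (Positivity).** *$P_X$ is dominated by the law of $X$ among auxiliary respondents. The densities $p(m,y\mid x,G=1)$ and $q(m\mid x)$ are strictly positive, and $1<w<\infty$.*

Let $\mathcal H_x$ be the space of functions of $y$ that are square integrable under $\kappa(\cdot\mid x,m)$ for almost every $m$. One may instead take $\mathcal H_x$ to be the bounded functions throughout. A function has **rank at most $N$** if it can be written, with measurable factors, as

$$h(x,m,y)=\sum_{j=1}^N\varphi_j(m)\,\psi_j(x,y),\qquad \psi_j(x,\cdot)\in\mathcal H_x .$$

The factors are not assumed known or smooth.

A stratum $x$ is *complete* if $\psi\in\mathcal H_x$ and $T\psi(x,\cdot)=0$ a.e. imply $\psi=0$ a.e. This is the condition of WGS, stated stratum by stratum.

Strata $x_1,\dots,x_N$ are **jointly complete** if the following holds. Whenever $H$ is a finite sum of products $\prod_i\psi_i(y_i)$ with $\psi_i\in\mathcal H_{x_i}$, and

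$$\bar H(m)=\int H(y_1,\dots,y_N)\prod_{i=1}^N\kappa(y_i\mid x_i,m)\,d\nu^N$$

vanishes on a set of positive $\mu$-measure, then $H=0$ a.e.

**Assumption 2 (Joint completeness of order $N$).** *$P_X^N$-almost every $N$-tuple of strata is jointly complete.*

This assumption concerns only the observed regression $\kappa$. It asks that $M$ predict $Y$ differently in different strata. The next result gives sufficient conditions.

**Proposition 1.**

*(a) Let $\mu$ be Lebesgue measure on an open convex set, and let $\kappa(y\mid x,m)\propto\kappa_0(y\mid x)\exp\{y\,\gamma(x)^\top m\}$. Assumption 2 holds of order $N$ if $N$ independent copies of $\gamma(X)$ are almost surely linearly independent. It holds of every order if $Y$ is integer valued and $\gamma(X)$ has no atoms.*

*(b) Let $\mu$ be Lebesgue measure on an open interval, and let $\kappa(\cdot\mid x,m)$ be normal with mean $\exp\{\alpha(x)+\gamma(x)m\}$ and variance depending only on $x$. If $\gamma(X)$ has no atoms, Assumption 2 holds of every order.*

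*(c) Let $P_X$ and $\mu$ be atomless probability measures, and let $\mathcal H_x$ be the bounded functions. In the space of all conditional densities $\kappa$, with the $L^1(P_X\otimes\mu\otimes\nu)$ metric, those satisfying Assumption 2 of every order form a residual set.*

Part (a) covers logistic and Poisson regression on a scalar $M$ with a varying slope. Joint completeness enters the theorems through the following lemma.

**Lemma 1.** *Let $h$ have rank at most $N$. If $x_1,\dots,x_N$ are jointly complete and $Th(x_i,\cdot)=0$ a.e. for each $i$, then $h(x_i,\cdot,\cdot)=0$ a.e. for some $i$. Consequently, under Assumption 2 of order $N$, $Th=0$ a.e. implies $h=0$ a.e.*

### 3.2 Model 3

The next assumption replaces the first two statements in (2).

**Assumption 3 (Finite-rank auxiliary bias).** *For unknown functions $c_j$ and $d_j$, $\;t(x,m)=\sum_{j=1}^r c_j(m)d_j(x)$.*

For example, let the auxiliary domain be both MNAR and selected on $M$:

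$$\operatorname{logit}p(R=1\mid x,m,G=2)=e_1(x)+s_1(m),\qquad \operatorname{logit}p(G=1\mid x,m)=e_2(x)+s_2(m),$$

with all four functions unknown. Bayes' rule gives $t=d(x)e^{s_2(m)}\{1+e^{-e_1(x)}e^{-s_1(m)}\}$ for some $d$, so $r=2$ suffices. If the auxiliary response probability is instead a function of $x$ times a function of $m$, then $r=1$.

The third statement in (2) is replaced as follows.

**Assumption 4 (Homogeneous odds ratio).** *For unknown positive functions $a$ and $b$, with $b(x,\cdot)\in\mathcal H_x$,*

$$\frac{p(R=0\mid x,m,y,G=1)}{p(R=1\mid x,m,y,G=1)}=a(m)\,b(x,y).$$

Thus $X$, $M$ and $Y$ may all affect missingness. Model 3 consists of Assumptions 1, 3 and 4, and the restrictions (2) give the special case $t=1$, $a=1$. We call a stratum *self-censoring* if $b(x,\cdot)$ is not a.e. constant.

**Theorem 1 (Identification in Model 3).** *Suppose Assumptions 1, 3 and 4 hold, together with one of the following.*

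*(a) Assumption 2 holds of order $4r$, and the self-censoring strata have positive probability.*

*(b) $r=1$, almost every stratum is complete, and $P_X$ has four atoms that are self-censoring and jointly complete.*

*Then $w$, $t$ and the full law of the primary domain are identified within Model 3. In particular,*

$$\beta=\mathbb E\big[RY\{1+a(M)b(X,Y)\}\mid G=1\big]$$

*for any $(a,b,t)$ of the assumed form that solves*

$$f\,(1+a\,Tb)=t\,q,\qquad\int t\,q\,d\mu=1 .$$

*If in (a) Assumption 2 holds of every order, no bound on the finite rank $r$ need be known.*

The self-censoring requirement in (a) says only that missingness does depend on the outcome. Competing laws need not satisfy it. Since $t$ is identified, and $a$ is identified up to scale, the data determine separately whether the auxiliary sample is biased and whether $M$ is a valid shadow variable.

The proof has two steps. Lemma 1 shows that two solutions for $w$ differ by a factor $\lambda(x,m)$. The next lemma removes that factor, whatever its form.

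**Lemma 2.** *Let $a,a',\lambda$ be positive functions of $m$, and let $b,b'$ be functions of $y$ with $b$ not a.e. constant. Suppose $1+a'b'=\lambda(1+ab)$ for almost every $y$ and almost every $m$ in a set $E$ of positive measure. Then there are constants $u$ and $v>0$ such that*

$$b'=u+vb,\qquad\text{and a.e. on }E,\quad \lambda=1+ua',\quad \lambda a=va'. \tag{3}$$

*If $E$ is the whole space and $\int\lambda p\,d\mu=1$ for some probability density $p$, then $\lambda=1$ and $a'=a/v$.*

### 3.3 Model 4

If the auxiliary sample is unbiased, the primary mechanism can be much more general.

**Assumption 5 (Finite-rank missingness).** *$t=1$, and $w$ has rank at most $J$.*

Model 2 has $J=1$. Larger $J$ allows the effect of $M$ on missingness to vary with both $X$ and $Y$.

**Theorem 2 (Identification in Model 4).** *Under Assumptions 1 and 5, and Assumption 2 of order $2J$, $w$ is the only solution of $f\,Tw=q$ with rank at most $J$. Hence $\beta=\mathbb E[RwY\mid G=1]$ is identified. If Assumption 2 holds of every order, no bound on $J$ need be known.*

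The two models cannot be merged, and self-censoring cannot be dropped from Theorem 1. The following counterexamples apply whatever completeness properties $\kappa$ has.

**Proposition 2.** *Take a law satisfying Assumption 1 and (2), with $w(x,\cdot)\in\mathcal H_x$ and $\inf w>1$. Suppose that, in the primary domain, $\mathbb E[\operatorname{Cov}\{Y,s(M)\mid X\}]\ne0$ for some bounded $s$.*

*(a) $\beta$ is not identified in the model that only requires $w$ and $t$ to have rank one.*

*(b) If also $w$ is constant and $M\perp X\mid G=1$, then $\beta$ is not identified in Model 3 with $r=1$.*

### 3.4 Categorical Data

Now let $X$, $M$ and $Y$ take $K\ge1$, $L\ge2$ and $k\ge2$ values. Joint completeness is unavailable here, so a different argument is needed. Consider Model 3 with $r=1$, so that $t=c(m)d(x)$. Its parameter is

$$\theta=\big(p(x),\;p(m\mid x),\;a,\;b,\;c,\;\kappa\big),\qquad a_1=c_1=1,$$

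where $p$ refers to the primary domain and all entries are positive. Write $b_x$, $\kappa_{xm}$ and $w_{xm}=\mathbf 1+a_mb_x$ for vectors in $\mathbb R^k$. The components of $\theta$ vary independently. The data determine $\Phi(\theta)=(p(x),\kappa,f,q)$, where

$$f(m\mid x)=\frac{p(m\mid x)}{\langle\kappa_{xm},w_{xm}\rangle},\qquad q(m\mid x)\propto\frac{p(m\mid x)}{c_m}. \tag{4}$$

The remaining parts of the observed law are unrestricted and unrelated to $\theta$.

**Theorem 3 (Identification threshold).** *Let $\Delta=K(L-k)-2(L-1)$. In (a) and (b), fix arbitrary values of all components of $\theta$ except $\kappa$, with every stratum self-censoring.*

*(a) If $\Delta>0$, then for Lebesgue-almost every $\kappa$, no other parameter value gives the same observed law. In particular $\beta$ is identified.*

*(b) If $\Delta=0$, then for almost every $\kappa$, only finitely many parameter values give the same observed law.*

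*(c) If $\Delta<0$, then for almost every $\theta$, the values of $\beta$ compatible with the observed law include a nondegenerate interval.*

Because $a$ and $c$ are arbitrary, part (a) includes the laws of WGS. Their completeness condition already excludes a null set of regressions $\kappa$. When $\Delta>0$ and the strata are self-censoring, excluding a further null set gives their conclusion without assuming any statement in (2).

For a binary outcome, $\Delta>0$ holds with three auxiliary levels and five strata, with four of each, or with five levels and three strata. Two strata always give $\Delta<0$, as does $L\le k$.

## 4 Estimation

We stay in the setting of Section 3.4 and observe $n$ independent pooled records. Rescale $d$ so that

$$c_md_x=\frac{p(G=1,x,m)}{p(G=2,R=1,x,m)},$$

and let $\eta=(a,b,c,d,\beta)$. With $w=1+a(M)b(X,Y)$, let $\Psi(\eta)$ collect the inverse probability weighted (IPW) estimating functions

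$$\begin{aligned}
\Psi_{xm}&=1\{X=x,R=1,M=m\}\,\big[1\{G=1\}\,w-1\{G=2\}\,c_md_x\big],\\
\Psi_x&=1\{G=1,X=x\}\,(Rw-1),\\
\Psi_0&=1\{G=1\}\,(RwY-\beta).
\end{aligned}$$

Let $\hat\eta$ minimize $\hat{\mathbb E}[\Psi]^\top\hat\Sigma^{-1}\hat{\mathbb E}[\Psi]$ over a compact subset of the parameter space with the true value in its interior. Here $\hat{\mathbb E}$ is the sample mean, and $\hat\Sigma=\hat{\mathbb E}[\Psi\Psi^\top]$ is evaluated at a preliminary minimizer with identity weight.

**Proposition 3.** *In the setting of Theorem 3(a), for almost every $\kappa$, the matrix $\Gamma=\partial_\eta\mathbb E[\Psi]$ has full column rank, $\Sigma=\mathbb E[\Psi\Psi^\top]$ is nonsingular, and*

$$\sqrt n(\hat\eta-\eta)\rightsquigarrow\mathcal N\big(0,(\Gamma^\top\Sigma^{-1}\Gamma)^{-1}\big).$$

*This variance is the efficiency bound of the model.*

The proposition gives Wald intervals for $\beta$. It also gives separate tests of the exclusion restriction ($a=1$) and of an unbiased auxiliary sample ($c=1$), each with $L-1$ degrees of freedom.

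## 5 Discussion

A biased auxiliary sample can still identify an MNAR mean, provided that its bias has structure shared across strata and the outcome regression varies across them.

Our restrictions on the mechanisms are weaker than (2), but our condition on the observed regression is stronger than that of WGS. It fails, for instance, for a normal linear regression on a scalar $M$. Some strengthening is unavoidable: when $L=k$, ordinary completeness holds at almost every law, yet Theorem 3(c) applies.

We have not determined whether the finite set in Theorem 3(b) is a single point. For continuous data we prove identification only, and estimation will require regularization. We have not studied finite-sample behavior, which may be poor when the strata are nearly alike.

## Appendix A: Proofs

### Proof of Proposition 1

We use a standard fact. Suppose the Laplace transform of a signed measure converges absolutely almost everywhere on an open convex set. By convexity it converges throughout the set, and it is analytic there. If it vanishes on a subset of positive measure, it vanishes identically, and the measure is zero.

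**(a)** Up to a positive factor, $\bar H(m)$ is the Laplace transform of the image of $H\prod_i\kappa_0(y_i\mid x_i)\,d\nu^N$ under $(y_i)\mapsto\sum_iy_i\gamma(x_i)$. If this map is injective on the outcome space, a zero image forces $H=0$.

Linear independence of the $\gamma(x_i)$ gives injectivity. For integer outcomes, linear independence over $\mathbb Q$ suffices. That holds almost surely when $\gamma(X)$ has no atoms, because the rational span of finitely many vectors is countable.

**(b)** Let $F(\zeta_1,\dots,\zeta_N)$ be the expectation of $H$ under independent normals with means $\zeta_i$ and the given variances. By Cauchy–Schwarz applied to each factor of $H$, $F$ extends to an entire function. Its power series $\sum_{j\in\mathbb N^N}F_j\zeta^j$ converges absolutely everywhere, so

$$\bar H(m)=\sum_jF_j\exp\Big\{\sum_ij_i\alpha(x_i)\Big\}\exp\Big\{m\sum_ij_i\gamma(x_i)\Big\}.$$

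For almost every tuple, the exponents $\sum_ij_i\gamma(x_i)$ are distinct. If $\bar H$ vanishes on a set of positive measure, the standard fact gives $F_j=0$ for all $j$. Then $F=0$, and $H=0$ by completeness of the normal location family.

**(c)** The space of kernels is complete. Let $\pi_1,\pi_2,\dots$ be a dense sequence in the set of $\nu$-densities. Fix $N$, an integer $l\ge1$, and a product $\Pi$ of $N$ members of this sequence.

Call an $N$-tuple of kernels $\kappa_i(y\mid m)$ *bad* if some measurable $H$ satisfies

$$|H|\le1,\qquad\int H\,\Pi\,d\nu^N\ge1/l,\qquad\mu(\bar H=0)\ge1/l .$$

Let $\mathcal F$ be the set of $\kappa$ whose tuples of strata are bad with $P_X^N$-probability at least $1/l$. The products $\Pi$ separate bounded functions, so every kernel that fails Assumption 2 of some order lies in one of these countably many sets. It suffices to show that each $\mathcal F$ is closed with empty interior.

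*Closedness.* Let bad tuples converge in $L^1(\mu\otimes\nu)$, with witnesses $H_n$. Along a subsequence, $H_n\to H$ weak-* in $L^\infty(\nu^N)$, and $H$ inherits the first two conditions.

The corresponding functions $\bar H_n$ converge to $\bar H$ in $L^1(\mu)$. Indeed, replacing the kernels by their limits costs at most the sum of their $L^1$ distances, and for the limit kernels the convergence is pointwise and bounded. Hence $\mu(\bar H=0)\ge1/l$, and the bad tuples form a closed set.

If $\kappa^n\in\mathcal F$ converges to $\kappa$, a subsequence converges in $L^1(\mu\otimes\nu)$ in almost every stratum. The reverse Fatou lemma then gives $\kappa\in\mathcal F$.

*Empty interior.* By averaging, approximate any kernel by one, $\kappa^0$, that depends on $x$ and $m$ only through finite partitions. Refine the partition of $X$ so that $N$ independent strata lie in distinct cells with probability above $1-1/l$.

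Since $\mu$ is atomless, there are functions $U_{s,j}(m)$, indexed by the cells $s$ of $X$ and by $j\ge1$, that are independent and uniform on $[0,1]$ conditionally on each cell of $M$. For $x\in s$ and $0<\epsilon<1$, define the kernel

$$\kappa^\epsilon=\kappa^0+\epsilon\sum_j2^{-j}U_{s,j}(m)\,(\pi_j-\kappa^0).$$

Fix strata in distinct cells, a cell of $M$, and a bounded $H\ne0$. Choose densities for $y_2,\dots,y_N$ so that integrating $H$ against them and against $\pi(y_1)$ gives a nonzero linear functional $\mathcal L(\pi)$.

If $\mathcal L(\pi_j)\neq\mathcal L(\kappa^0)$ for some $j$, then $\mathcal L(\kappa^\epsilon(\cdot\mid x_1,m))$ has an atomless distribution under $\mu$ on this cell. Otherwise it equals the common value of all $\mathcal L(\pi_j)$, which is nonzero. So integrating out $y_1$ almost surely leaves a nonzero bounded function.

The variables $U_{s,j}$ for the other strata are independent of those just used, so the argument can be repeated conditionally. After $N$ steps, $\bar H\neq0$ almost everywhere. Thus $\kappa^\epsilon\notin\mathcal F$, while $\kappa^\epsilon\to\kappa^0$ as $\epsilon\to0$. ∎

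### Proof of Lemma 1

The argument uses a minimal dependent set, in the spirit of Rado (1942). Write $h=\varphi(m)^\top\psi(x,y)$ with vectors in $\mathbb R^N$, and put $A_i(m)=T\psi(x_i,m)$. Then $\varphi(m)^\top A_i(m)=0$ a.e.

If $\varphi=0$ a.e., there is nothing to prove. Otherwise $A_1(m),\dots,A_N(m)$ are linearly dependent on a set of positive measure. Choose a minimal index set $I$ with this property, and fix $i\in I$. The vectors $A_j(m)$, $j\in I\setminus\{i\}$, are then independent for almost every $m$.

Let $H$ be any maximal minor of the matrix with rows $\psi(x_j,y_j)$, $j\in I$. It is a finite sum of products of the required kind, since each $\mathcal H_x$ contains the constants. By multilinearity, $\bar H(m)$ is the same minor of the matrix with rows $A_j(m)$. This vanishes on a set of positive measure, so $H=0$ a.e.

Integrate these identities over $y_j$ against $\kappa(y_j\mid x_j,m)$, for $j\in I\setminus\{i\}$. For almost every $(m,y)$, the vector $\psi(x_i,y)$ and the vectors $A_j(m)$, $j\in I\setminus\{i\}$, are dependent. Hence $\psi(x_i,y)$ lies in the span of the latter, which is orthogonal to $\varphi(m)$. So $h(x_i,m,y)=0$.

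For the last assertion, let $B$ be the set of strata where $Th$ vanishes a.e. but $h$ does not. If $P_X(B)>0$, then $B^N$ contains a jointly complete tuple, a contradiction. ∎

### Proof of Lemma 2

For almost every $m\in E$,

$$b'(y)=\frac{\lambda(m)-1}{a'(m)}+\frac{\lambda(m)a(m)}{a'(m)}\,b(y)\quad\text{for a.e. }y.$$

The functions $1$ and $b$ are linearly independent, so neither coefficient depends on $m$. This is (3). Under the additional hypotheses, $0=\int(\lambda-1)p\,d\mu=\int ua'p\,d\mu$. Since $a'>0$, we get $u=0$. ∎

### Proof of Theorem 1

Let $(w,t)$ be the true pair and let $(w',t')$ be another solution of (1), with $w'=1+a'b'$ and $t'$ of rank at most $r$. The function $h=tw'-t'w$ has rank at most $4r$, and

$$Th=t\,\frac{t'q}{f}-t'\,\frac{tq}{f}=0 .$$

Put $\lambda=t'/t$. By (1),

$$\int\lambda(x,m)\,p(m\mid x,G=1)\,d\mu(m)=1. \tag{5}$$

**(a)** Lemma 1 gives $w'=\lambda w$ a.e. In almost every self-censoring stratum, Lemma 2 and (5) give $\lambda=1$ and $a'\propto a$. Such strata have positive probability, so we may rescale $a'$ and $b'$ to have $a'=a$.

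In any other stratum, $b$ is constant in $y$, and $w'=\lambda w$ shows that $b'$ is too. By (1),

$$b(x)\int fa\,d\mu=1-\int f\,d\mu=b'(x)\int fa\,d\mu .$$

The middle term lies in $(0,1)$, so $b'(x)=b(x)$. Hence $w'=w$ a.e.

**(b)** By Lemma 1, $w'=\lambda w$ at one of the four atoms, say $x_0$. Lemma 2 gives $\lambda(x_0,\cdot)=1$ and, after rescaling, $a'=a$. Since $r=1$, $\lambda$ is a function of $m$ times a function of $x$. It is therefore free of $m$, and (5) gives $\lambda=1$ in almost every stratum. Now (1) gives $T(b'-b)=0$, and completeness gives $b'=b$.

In both cases $w$ determines $t$ through (1), and it determines the full primary law. If Assumption 2 holds of every order, apply (a) with the larger of the ranks of $t$ and $t'$. ∎

### Proof of Theorem 2

The difference of two solutions has rank at most the sum of their ranks, and $T$ maps it to zero. Apply Lemma 1. ∎

### Proof of Proposition 2

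For small $\epsilon$, put

$$\lambda_\epsilon(x,m)=\frac{1+\epsilon s(m)}{1+\epsilon\,\mathbb E[s(M)\mid x,G=1]},\qquad w'=\lambda_\epsilon w,\qquad t'=\lambda_\epsilon .$$

Then $w'>1$, both functions have rank one, and they solve (1). The corresponding mean is $\mathbb E[\lambda_\epsilon Y\mid G=1]$. Its derivative at $\epsilon=0$ is the expected covariance in the statement, which is nonzero. This proves (a).

In (b), $w'$ depends only on $m$, so it satisfies Assumption 4 with $a'=w'-1$ and $b'=1$. ∎

### Proof of Theorem 3(a) and (b)

We use the following facts about semialgebraic sets and maps (Bochnak, Coste and Roy, 1998, Sections 2.8 and 9.3).

* Taking an image does not increase dimension.
* If all nonempty fibers of a map have dimension at most (respectively, at least) $j$, then the domain has dimension at most (at least) $j$ plus that of the image.
* A set of less than full dimension is Lebesgue null, and a set of dimension zero is finite.

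Assume $\Delta\ge0$. Then $L>k$. Also $K\ge3$, because $K(L-k)\ge2(L-1)>2(L-k)$.

*Step 1: equations for a competitor.* Suppose $\Phi(\theta')=\Phi(\theta)$, and put $\sigma_m=c'_m/c_m$. By (4), equality of $q$ means

$$p'(m\mid x)=\lambda_{xm}\,p(m\mid x),\qquad\lambda_{xm}=\frac{\sigma_m}{\sum_j\sigma_j\,p(j\mid x)} .$$

So $\theta'$ is determined by $\xi=(a',\sigma,b')$, where $a_1'=\sigma_1=1$. Equality of $f$ means

$$\langle\kappa_{xm},z_{xm}\rangle=0\ \text{ for all }(x,m),\qquad z_{xm}=\mathbf 1+a'_mb'_x-\lambda_{xm}(\mathbf 1+a_mb_x). \tag{6}$$

The vectors $z_{xm}$ depend on $\xi$ but not on $\kappa$. Call a cell $(x,m)$ *inactive* if $z_{xm}=0$, and *active* otherwise. In an active cell, (6) confines $\kappa_{xm}$ to a subset of its simplex of codimension at least one.

*Step 2: counting competitors.* Fix a pattern of inactive cells. Let $\Xi$ be the semialgebraic set of all $\xi$, other than the true value, that have exactly this pattern, and assume it is nonempty. Let $\ell_x$ be the number of inactive cells in stratum $x$, and let $\ell=\max_x\ell_x$. Let $e$ be the dimension of the projection of $\Xi$ onto $(a',\sigma)$.

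Given $(a',\sigma)$, one inactive cell in stratum $x$ determines $b'_x$. Therefore

$$\delta:=\#\{\text{active cells}\}-\dim\Xi\ \ge\sum_{x:\,\ell_x=0}(L-k)+\sum_{x:\,\ell_x>0}(L-\ell_x)-e. \tag{7}$$

We show that $\delta\ge\min(\Delta,1)$ in each of three cases.

*Case $\ell\le k$.* Each summand in (7) is at least $L-k$, and $e\le2(L-1)$. So $\delta\ge\Delta$.

*Case $k<\ell<L$.* Take $x$ with $\ell_x=\ell$, apply Lemma 2 to its inactive cells, and put $s=u/v$. On those cells, (3) gives

$$\lambda_{xm}=\frac1{1-sa_m},\qquad va'_m=\frac{a_m}{1-sa_m}.$$

The vectors $(\lambda_{xm})_m$ and $(va'_m)_m$ determine $(\sigma,a')$ by normalization. They are themselves determined by $s$ and their $2(L-\ell)$ entries on active cells. One of those entries is fixed by $\sum_m\lambda_{xm}p(m\mid x)=1$. Hence $e\le2(L-\ell)$. Each summand in (7) is at least $L-\ell$, so $\delta\ge(K-2)(L-\ell)\ge1$.

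*Case $\ell=L$.* The last part of Lemma 2 gives $\sigma=\mathbf 1$ and $a'=a$, so $e=0$. If all cells were inactive, then $b'=b$ and $\xi$ would be the true value. So some summand in (7) is positive, and $\delta\ge1$.

*Step 3: conclusion.* The space of kernels has dimension $KL(k-1)$. The pairs $(\xi,\kappa)$ with $\xi\in\Xi$ that satisfy (6) form a set of dimension at most $KL(k-1)-\delta$.

If $\Delta>0$, the projection of this set onto $\kappa$ is null. If $\Delta=0$, the kernels over which it has an infinite fiber form a set of dimension at most $KL(k-1)-1$, which is null. There are finitely many patterns, so (a) and (b) follow. ∎

### Proof of Theorem 3(c)

The maps $\Phi$ and $\beta$ are analytic on a connected parameter space. By (4), $\Phi$ takes values in a space whose dimension is that of the parameter space plus $\Delta$. So the maximal rank $\rho$ of $d\Phi$ is less than the dimension of the parameter space.

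It suffices to show that $d(\Phi,\beta)$ has rank $\rho+1$ somewhere. Both maximal ranks are then attained off a null set. At any such point, the fiber of $\Phi$ is locally a manifold along which $d\beta\ne0$, which gives an interval of values of $\beta$.

Suppose instead that the rank of $d(\Phi,\beta)$ never exceeds $\rho$. Choose $\theta$ at which $d\Phi$ has rank $\rho$ and, for each $x$, the vectors $\kappa_{x1},\dots,\kappa_{xL}$ are distinct. By the constant rank theorem, $\theta$ has an open neighborhood $\mathcal U$ in which the fibers of $\Phi$ are connected manifolds of positive dimension. The function $\beta$ is constant on each of them.

Take $\theta'\ne\theta$ in $\mathcal U$ with $\Phi(\theta')=\Phi(\theta)$. Since $\Phi(\theta)$ and $w$ determine $\theta$, there is a stratum $x$ in which the vectors $h_m=w'_{xm}-w_{xm}$ are not all zero. We drop the index $x$ and derive a contradiction.

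*Step 1: perturbing both points.* Let $A$ be a $k\times k$ matrix near the identity with $\mathbf 1^\top A=\mathbf 1^\top$. Let $g$ be a vector near $f(\cdot\mid x)$ with

$$\sum_mg_m\langle\kappa_m,w_m\rangle=1,\qquad\sum_mg_m\langle\kappa_m,h_m\rangle=0. \tag{8}$$

In stratum $x$, make three replacements:

* replace $\kappa_m$ by $A\kappa_m$;
* replace $b,b'$ by $A^{-\top}b,\ A^{-\top}b'$;
* replace $p(m\mid x),p'(m\mid x)$ by $g_m\langle\kappa_m,w_m\rangle,\ g_m\langle\kappa_m,w'_m\rangle$.

Because $A^{-\top}\mathbf 1=\mathbf 1$, the weights become $A^{-\top}w_m$ and $A^{-\top}w'_m$. The inner products in (4) and the ratio $p'(m\mid x)/p(m\mid x)$ are unchanged. So the two new points lie in $\mathcal U$ and share a value of $\Phi$, with $f(\cdot\mid x)=g$. They therefore share $\beta$.

This remains true under any small common change of the distribution of $X$. Hence the two points share the mean of $Y$ in stratum $x$. With $D$ the diagonal matrix of the $k$ distinct outcome values, this says

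$$\operatorname{tr}\{DAS(g)A^{-1}\}=0,\qquad S(g)=\sum_mg_m\kappa_mh_m^\top. \tag{9}$$

*Step 2: $S(g)=0$.* Every matrix $B$ near the identity equals $\Lambda A$, with $\Lambda$ diagonal and $A$ as above: take the diagonal of $\Lambda^{-1}$ to be $\mathbf 1^\top B^{-1}$. Since $\Lambda$ commutes with $D$, (9) holds with $B$ in place of $A$.

Put $S_B=BS(g)B^{-1}$. Differentiating along $(I+\epsilon E)B$ gives $\operatorname{tr}\{E(S_BD-DS_B)\}=0$ for every matrix $E$. So $S_B$ commutes with $D$, and is diagonal, for all $B$ near the identity.

In particular $S(g)$ is diagonal. Differentiating again shows that $ES(g)-S(g)E$ is diagonal for every $E$. Taking $E$ to be the off-diagonal matrix units shows that $S(g)$ is a multiple of the identity. Its trace is zero by (8), so $S(g)=0$.

*Step 3: contradiction.* The admissible vectors $g$ span the linear space defined by the second equation in (8), so the linear map $S$ vanishes on that space. Hence there is a single matrix $Q$ with

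$$\kappa_mh_m^\top=\langle\kappa_m,h_m\rangle\,Q\quad\text{for all }m .$$

If $h_m\ne0$, then $\kappa_m$ spans the column space of $Q$. Distinct probability vectors are not proportional, so exactly one $h_m$ is nonzero. But then $S(f)=f(m\mid x)\,\kappa_mh_m^\top\ne0$, contradicting Step 2. ∎

### Proof of Proposition 3

The equations $\mathbb E\Psi_{xm}=\mathbb E\Psi_x=0$ are (1) with $w=1+ab$ and $t$ of rank one, and $\mathbb E\Psi_0=0$ defines $\beta$. They therefore describe the observed-data model exactly. By Theorem 3(a), their solution is unique for almost every $\kappa$.

*$\Sigma$ is nonsingular.* Suppose $\sum\alpha_{xm}\Psi_{xm}+\sum\alpha_x\Psi_x+\alpha_0\Psi_0=0$ almost surely. Auxiliary respondents give $\alpha_{xm}=0$. Primary nonrespondents give $\alpha_x=-\alpha_0\beta$. Primary respondents then give $\alpha_0w(Y-\beta)=0$, so all coefficients vanish.

*$\Gamma$ has full column rank.* Let $\dot\eta$ be in its kernel, and put $\dot\sigma_m=\dot c_m/c_m$, so that $\dot a_1=\dot\sigma_1=0$. The equations for $\Psi_{xm}$ give

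$$\langle\kappa_{xm},\dot w_{xm}\rangle=(\dot\sigma_m+\dot d_x/d_x)\,\langle\kappa_{xm},w_{xm}\rangle .$$

Those for $\Psi_x$ then give $\dot d_x/d_x=-\sum_j\dot\sigma_jp(j\mid x)$. With $\dot\lambda_{xm}=\dot\sigma_m-\sum_j\dot\sigma_jp(j\mid x)$, we obtain

$$\langle\kappa_{xm},\dot z_{xm}\rangle=0,\qquad\dot z_{xm}=\dot a_mb_x+a_m\dot b_x-\dot\lambda_{xm}(\mathbf 1+a_mb_x).$$

Repeat the count in the proof of Theorem 3(a) for nonzero triples $(\dot a,\dot\sigma,\dot b)$, calling a cell inactive when $\dot z_{xm}=0$. An inactive cell determines $\dot b_x$ from $(\dot a,\dot\sigma)$, so (7) and the case $\ell\le k$ are unchanged.

In a stratum with an inactive cell, $\dot b_x=u\mathbf 1+vb_x$ for unique real $u,v$, and all its inactive cells satisfy

$$\dot\lambda_{xm}=ua_m,\qquad\dot a_m+va_m=ua_m^2 .$$

The vectors $(\dot\lambda_{xm})_m$ and $(\dot a_m+va_m)_m$ determine $(\dot\sigma,\dot a)$, and $\sum_m\dot\lambda_{xm}p(m\mid x)=0$.

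If $k<\ell<L$, this gives $e\le2(L-\ell)$ as before. If $\ell=L$, it gives $u=0$ and $\dot a=\dot\sigma=0$, and all cells are inactive only if $\dot b=0$ as well. So $\delta\ge1$ in every case. For almost every $\kappa$ the triple must therefore vanish, and then $\dot d=0$ and $\dot\beta=0$.

*Limit law.* The sample space is finite, $\Psi$ is polynomial in $\eta$, the root is unique and interior, and both rank conditions hold. Under these conditions the two-step generalized method of moments estimator is consistent and has the stated normal limit (Newey and McFadden, 1994, Theorems 2.6 and 3.4). The matrix $(\Gamma^\top\Sigma^{-1}\Gamma)^{-1}$ is the efficiency bound in the model defined by $\mathbb E\Psi=0$ (Chamberlain, 1987), which is our observed-data model. ∎
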